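# On the convergence to rest of end-effector formations with internal model-based disturbance rejection

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies whether a formation of manipulator end-effectors stops moving when it is controlled by virtual springs, joint damping, and lossless internal models for sinusoidal torques and end-effector forces. Passivity makes the joint velocities square integrable, which leaves room for an endless slow motion of the group. We prove that a solution converges to a single joint configuration if it accumulates at a zero-error configuration satisfying a rank and transversality condition. The positive gains and the disturbance amplitudes are arbitrary, the two internal models may share frequencies, and the limit may be kinematically singular. For planar revolute arms with one oscillator per channel and frequency, the condition holds for almost every desired shape, so every solution that attains such a shape comes to rest. An example shows that the path to rest can have infinite length, and that an arbitrarily small Jacobian error that preserves passivity can send a formation to infinity.

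## I. INTRODUCTION

Distributed formation control fixes the shape of a group of robots and leaves its placement free. A formation can therefore keep moving after its shape has settled. Such group motion is well understood when it is caused by inconsistent measurements [1], [2]. A dynamic compensator that stores energy is another possible cause, even with perfect sensors.

Wu, Jayawardhana, Garcia de Marina and Xu [3], building on [4], proposed a formation controller for manipulators with two lossless internal models per arm. One rejects joint torques, and the other rejects end-effector forces through the Jacobian. They show that the formation error and the joint velocities tend to zero, locally and under a full-rank assumption on the Jacobians. The absence of group motion is observed in simulation.

The sequel [5] obtains exponential convergence, and hence finite travel, for large gains and away from singularities, but it has no oscillatory internal models. The two internal models reappear for a single arm in [6], again with convergence of the error and the velocity under a full-rank assumption.

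In this paper we ask whether the formation of [3] actually comes to rest. There are two difficulties.

Firstly, the internal models can hide energy. If they share a frequency, they can oscillate against each other forever with zero net torque. At a kinematic singularity, the end-effector model can do the same on its own. These oscillations excite the arm parametrically, and the resulting rest states can be unstable. For linear networks, undamped hidden modes are analyzed in [7], but there the parametric effect is absent.

Secondly, the usual convergence proofs for a continuum of equilibria show that the velocity is integrable. This is true of exponential estimates, of the Łojasiewicz method for damped gradient systems [8], [9], and of arc-length tests [10]. We show that the velocity here need not be integrable.

Our main result, Theorem 1, gives convergence for sinusoidal disturbances whenever one limit point is *regular*, which is a rank and transversality condition. It also bounds the remaining displacement by the square root of the remaining dissipation. For internal models with one oscillator per channel and frequency, Corollary 1 covers nonsingular, infinitesimally rigid formations. For the same models and almost every desired shape, Corollary 2 removes the full-rank assumption for planar revolute arms, such as those simulated in [3]. Theorem 2 shows that the square root is optimal and that passivity alone does not imply the conclusion.

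The proof uses the fact that the Jacobian is the derivative of a map. This yields a momentum balance whose skew-symmetric part is akin to the geometric magnetism of Berry and Robbins [11]. We combine it with an oscillation inequality. Inequalities of this type are known for reflected processes [12]. In ours the multipliers have no sign and may act away from their constraints. Its proof uses successive refinement of Riemann–Stieltjes sums, an idea that goes back to Young [13].

*Notation.* The Euclidean norm is $|\cdot|$, $\operatorname{col}$ stacks vectors, $D$ is the derivative, and $\mathrm i$ is the imaginary unit. We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$. Symbols without an agent index denote stacked vectors or block diagonal matrices.

## II. FORMULATION

### A. Manipulator dynamics and kinematics

Consider $N$ manipulators
$$H_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+g_i(q_i)=u_i+d_i,\qquad x_i=h_i(q_i)+x_{i0},\tag{1}$$
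with joint positions $q_i\in\mathbb R^n$ and end-effector positions $x_i\in\mathbb R^m$, $m\le n$. The Jacobian is $J_i=Dh_i$, and the disturbance is $d_i=d_{M,i}+J_i^\top(q_i)d_{E,i}$. All data are smooth and have the usual properties.

**P1** $H_i$ is bounded and uniformly positive definite.

**P2** $C_i$ is linear in $\dot q_i$, and $\dot H_i=C_i+C_i^\top$.

When all joints are revolute, $h_i$ is analytic and we regard $q$ as a point of a torus. The arguments below apply there unchanged. A continuous path that converges on the torus also converges in $\mathbb R^{nN}$.

### B. Graph and controller

Fix an undirected graph on the agents. Let $f(x)$ stack, over its edges $(i,j)$, either the vectors $x_i-x_j$ (displacement-based control) or the numbers $|x_i-x_j|^2$ (distance-based control). For a reference configuration $x^*$, put
$$e(q)=f(h(q)+x_0)-f(x^*),\qquad V(q)=\tfrac12K_P|e(q)|^2 .$$
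With $\xi=\dot q$ and gains $K_P,K_D>0$, the controller of [3] is
$$u=-\nabla V(q)-K_D\xi+g(q)+\Gamma(q)\chi,\qquad \dot\chi=A\chi-\Gamma^\top(q)\xi,\tag{2}$$
where
$$A_i=\operatorname{diag}(A_{M,i},A_{E,i}),\qquad \Gamma_i(q_i)=\begin{bmatrix}\Gamma_{M,i}&J_i^\top(q_i)\Gamma_{E,i}\end{bmatrix}.$$
The following assumption is in force throughout.

**Assumption 1.** The matrix $A$ is skew-symmetric and nonsingular. The pairs $(A_{M,i},\Gamma_{M,i})$ and $(A_{E,i},\Gamma_{E,i})$ are observable. The internal models reproduce the disturbance: $d=-\Gamma(q)e^{At}\chi_d$ for some constant $\chi_d$.

Nonsingularity excludes step disturbances. It is also needed in the proof in [3], which divides by $\det A$, and it is assumed in [6].

### C. Convergence problem

In the variable $c=e^{-At}\chi-\chi_d$, the closed loop reads
$$\frac{d}{dt}(H\xi)=C^\top\xi-K_D\xi-\nabla V+\Gamma e^{At}c,\qquad \dot c=-e^{-At}\Gamma^\top\xi.\tag{3}$$
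As in [3], the energy $U=\frac12\xi^\top H\xi+V+\frac12|c|^2$ satisfies
$$\dot U=-K_D|\xi|^2.\tag{4}$$
Thus $\xi$ and $c$ are bounded, and solutions exist for all $t\ge0$. The remaining dissipation
$$\Delta(t):=U(t)-U(\infty)=K_D\int_t^\infty|\xi|^2$$
tends to zero.

**Problem 1.** Decide whether $q(t)$ has a limit along solutions that attain the formation, and bound the distance from $q(t)$ to that limit.

## III. CLOSED-LOOP ANALYSIS

The analysis has three components. Section III-A shows that the residual torques are square integrable. Section III-B writes the closed loop as a first-order system driven by constraint forces. Section III-C bounds the displacement of such systems. Throughout, $X=\operatorname{col}(q,c)$.

### A. Residual torques

Each $c_i$ is uniquely of the form $\operatorname{Re}\sum_{\omega>0}c_{i\omega}$, with $c_{i\omega}$ in the complex eigenspace $\ker(A_i-\mathrm i\omega I)$. Let $\Gamma_{i\omega}(q_i)$ be the restriction of $\Gamma_i(q_i)$ to this eigenspace, and define the torque phasors
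$$F_{i\omega}(X)=\Gamma_{i\omega}(q_i)c_{i\omega}.$$
Then $\Gamma e^{At}c=\operatorname{Re}\sum_\omega e^{\mathrm i\omega t}F_\omega(X)$. Let $F$ stack all the phasors, and put
$$r=|\xi|+|\nabla V|+|F|.$$

**Lemma 1.** *For every compact set $\mathcal K$ and every $\bar U$ there is $L$ such that*
$$r(t)^2\le L\int_t^{t+1}|\xi|^2$$
*whenever $q(t)\in\mathcal K$ and $U(t)\le\bar U$.*

*Proof:* On $[t,t+1]$ the state stays in a fixed compact set, and $\dot X=O(|\xi|)$. Hence $\nabla V$ and $F$ vary by $O(\Lambda)$, where $\Lambda=\int_t^{t+1}|\xi|$. By (3), for $s\in[t,t+1]$,
$$\frac{d}{ds}(H\xi)=-\nabla V(q(t))+\operatorname{Re}\sum_\omega e^{\mathrm i\omega s}F_\omega(X(t))+O(\Lambda+|\xi(s)|).$$
The functions $1,e^{\pm\mathrm i\omega s}$ are linearly independent on $(0,1)$, so they have a dual family of smooth, compactly supported test functions $\varphi$. Multiplying by $\varphi(s-t)$ and integrating by parts gives $|\nabla V(q(t))|+|F(X(t))|=O(\Lambda)$.

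The same equation now shows that $H\xi$ varies by $O(\Lambda)$ on the interval. Its mean is also $O(\Lambda)$, so $r(t)=O(\Lambda)$. The Cauchy–Schwarz inequality completes the proof. ∎

### B. Momentum balance

Define
$$G(t,X)=\Gamma(q)A^{-1}e^{At}c=\operatorname{Re}\sum_\omega\frac{e^{\mathrm i\omega t}}{\mathrm i\omega}F_\omega(X),\qquad p=H\xi-G,\tag{5}$$
and
$$M(q)=\operatorname{diag}\big(K_DI-\Gamma A^{-1}\Gamma^\top,\;-A^{-1}\big).$$
On bounded sets, $p=O(r)$. Since $A^{-1}$ is skew-symmetric, $M$ is invertible and its symmetric part is $\operatorname{diag}(K_DI,0)$.

**Lemma 2.** *Along solutions of (3),*
$$M\dot X+\operatorname{col}(\dot p,0)=-\nabla_XV-(D_XG)^\top\xi+\operatorname{col}(C^\top\xi,0).\tag{6}$$

*Proof:* We have
$$\frac{dG}{dt}=\Gamma e^{At}c+(D_qG)\xi-\Gamma A^{-1}\Gamma^\top\xi .$$
Subtracting this from the first equation of (3) gives
$$(K_DI-\Gamma A^{-1}\Gamma^\top)\dot q+\dot p=-\nabla V-(D_qG)\xi+C^\top\xi .$$
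The matrix $\Gamma_i^\top$ is the derivative of $\operatorname{col}(\Gamma_{M,i}^\top q_i,\Gamma_{E,i}^\top h_i(q_i))$. Thus $G$ is a gradient in $q$, and $D_qG$ is symmetric. This proves the first block row of (6). The second follows from
$$(D_cG)^\top\xi=-A^{-1}e^{-At}\Gamma^\top\xi=A^{-1}\dot c .\qquad∎$$

### C. An oscillation inequality

Let $\psi_1,\dots,\psi_{\bar\ell}$ be smooth vector-valued maps near a point $X^*$. Let $R_j$ be a smooth matrix-valued map with one column for each component of $\psi_j$. For an index set $\mathcal I$, we stack the corresponding $\psi_j$ into $\psi_{\mathcal I}$ and place the $R_j$ side by side in $R_{\mathcal I}$.

**Lemma 3.** *Suppose that $D\psi_{\mathcal I}R_{\mathcal I}$ is invertible at $X^*$ for every nonempty $\mathcal I$. For every sufficiently small ball $\mathcal B$ centered at $X^*$ there is $L$ with the following property. If $Y:[t_0,t_1]\to\mathcal B$ satisfies*
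$$\dot Y=\sum_jR_j(Y)\mu_j+w$$
*with continuous $\mu_j$ and $w$, then*
$$|Y(t_1)-Y(t_0)|^2\le L\int_{t_0}^{t_1}\Big(|w|+\sum_j|\psi_j(Y)|\,|\mu_j|\Big).$$

*Proof:* Fix a closed ball on which all the matrices $D\psi_{\mathcal I}R_{\mathcal I}$ are invertible. The constants below refer to this ball and do not depend on the diameter $\rho$ of $\mathcal B$. Let $L_0\ge1$ be a Lipschitz constant of all the $\psi_j$.

Put $\Theta_{\mathcal I}=R_{\mathcal I}(D\psi_{\mathcal I}R_{\mathcal I})^{-1}$. Differentiating $\psi_{\mathcal I}(Y)$ and eliminating the $\mu_j$ with $j\in\mathcal I$ gives
$$\dot Y=\Theta_{\mathcal I}(Y)\frac{d}{dt}\psi_{\mathcal I}(Y)+O\Big(|w|+\sum_{j\notin\mathcal I}|\mu_j|\Big).\tag{7}$$
The first term is absent if $\mathcal I$ is empty.

*Step 1: nested partitions.* Let $\delta_k=2^{-k}\rho$. The only interval of level $0$ is $[t_0,t_1]$. To obtain level $k$, traverse each interval of level $k-1$ from left to right. Cut it whenever $Y$ reaches distance $\delta_k$ from its value at the start of the current piece.

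Call a piece *full* if the values of $Y$ at its endpoints are $\delta_k$ apart. Only the last piece of each parent can fail to be full. For an interval $T$ of level $k$, put
$$S_T=\sum_{k'>k}\delta_{k'}^2\cdot\#\{\text{full intervals of level }k'\text{ in }T\},$$
and let $S$ be this quantity for the interval of level $0$. Since $Y$ has finite length, each partition is finite and $S\le\rho\operatorname{length}(Y)<\infty$.

Let $[s,s']\subset T$. For $k'\ge k$, consider the left Riemann–Stieltjes sum of $\int_s^{s'}\Theta_{\mathcal I}(Y)\,d\psi_{\mathcal I}(Y)$ on the partition induced by level $k'$. For $k'=k$ it has one term. As $k'\to\infty$ it tends to the integral, with error $O(\delta_{k'}\operatorname{length}(Y))$.

Passing from $k'-1$ to $k'$ changes the sum by $O(\delta_{k'}^2)$ per piece. The number of pieces is at most one plus the number of full intervals of levels $k+1,\dots,k'$ in $T$. The total change is therefore $O(\delta_k^2+S_T)$. By (7),
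$$|Y(s')-Y(s)|\le L_1\Big[\max_{j\in\mathcal I}\max_{[s,s']}|\psi_j(Y)|+\delta_k^2+S_T+\int_s^{s'}\Big(|w|+\sum_{j\notin\mathcal I}|\mu_j|\Big)\Big].\tag{8}$$

*Step 2: choice of $[s,s']$ and $\mathcal I$.* Let $T=[t',t'']$ be full of level $k$. Put
$$\epsilon=\min\Big\{\frac12,\frac1{\bar\ell+1},\frac1{4L_0L_1}\Big\},\qquad \lambda_\ell=\epsilon^{\ell+1}\delta_k .$$
Let $\ell\le\bar\ell$ be the largest integer for which some $s\in T$ satisfies both of the following:

- $|Y(s)-Y(t')|\le\ell\epsilon\delta_k$;
- $|\psi_j(Y(s))|\ge\lambda_\ell$ for at least $\ell$ indices $j$.

The value $\ell=0$ qualifies, with $s=t'$. Choose such an $s$ and $\ell$ such indices, and let $\mathcal I$ consist of the other indices.

Since $|Y(t'')-Y(s)|\ge\epsilon\delta_k$, there is a first $s'>s$ in $T$ with $|Y(s')-Y(s)|=\lambda_\ell/(2L_0)$. On $[s,s']$ we have $|Y-Y(t')|\le(\ell+1)\epsilon\delta_k$, and $|\psi_j(Y)|\ge\lambda_\ell/2\ge\lambda_{\ell+1}$ for $j\notin\mathcal I$. By maximality of $\ell$, we have $|\psi_j(Y)|<\lambda_{\ell+1}$ on $[s,s']$ for $j\in\mathcal I$.

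The first term on the right of (8) is thus at most half of the left side. With $\epsilon'=\epsilon^{\bar\ell+2}$, it follows that
$$\delta_k\le L_2\Big[\delta_k^2+S_T+\int_T\Big(|w|+\sum_j\mathbf 1_{\{|\psi_j(Y)|\ge\epsilon'\delta_k\}}|\mu_j|\Big)\Big].\tag{9}$$

*Step 3: summation.* Multiply (9) by $\delta_k$ and sum over the full intervals of all levels $k\ge1$. At each level the $S_T$ add up to at most $S$. Moreover $\sum_{k\ge1}\delta_k=\rho$, and the $\delta_k$ with $\epsilon'\delta_k\le|\psi_j|$ add up to at most $2|\psi_j|/\epsilon'$. Hence
$$S\le L_2\Big[2\rho S+\int_{t_0}^{t_1}\Big(\rho|w|+\frac2{\epsilon'}\sum_j|\psi_j(Y)||\mu_j|\Big)\Big].$$
For $\rho\le1/(4L_2)$, the term in $S$ on the right can be absorbed.

Finally, if $Y(t_1)\ne Y(t_0)$, choose $k\ge1$ with $\delta_k\le|Y(t_1)-Y(t_0)|\le2\delta_k$. Some level between $1$ and $k$ has a full interval, so $|Y(t_1)-Y(t_0)|^2\le4S$. ∎

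## IV. MAIN RESULT

The kernel of $\Gamma_{i\omega}(q_i)$ consists of the oscillations that produce no torque. We allow its dimension to change in the following way.

**Assumption 2.** For each $i$ there are an open set $\mathcal Q_i$ of joint positions and a relatively closed submanifold $\Sigma_i\subset\mathcal Q_i$ of positive codimension, possibly empty. Each $\Gamma_{i\omega}$ satisfies one of the following.

1. It has constant rank on $\mathcal Q_i$.
2. It is injective on $\mathcal Q_i\setminus\Sigma_i$, and its kernel has complex dimension one on $\Sigma_i$. Near each point of $\Sigma_i$, $\min_{|w|=1}|\Gamma_{i\omega}(q_i)w|\asymp\operatorname{dist}(q_i,\Sigma_i)$.

**Definition 1.** Let $q^*\in\prod_i\mathcal Q_i$ satisfy $e(q^*)=0$. For each $i$ with $q_i^*\in\Sigma_i$, let $\sigma_i(q_i)$ be a local submersion with zero set $\Sigma_i$. We call $q^*$ *regular* if there is a subvector $\bar e$ of $e$ such that

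- $|e|=O(|\bar e|)$ near $q^*$, and
- the components of $\bar e$ and of the $\sigma_i$ have linearly independent differentials at $q^*$.

These conditions are verified for standard designs after the proof.

**Theorem 1.** *Consider (1), (2) under Assumptions 1 and 2, with any $K_P,K_D>0$, and let $q^*$ be regular.*

*(i) If $q(t_k)\to q^*$ for some sequence $t_k\to\infty$, then $q(t)\to q^*$, $\xi(t)\to0$, $\Gamma\chi+d\to0$, and $e^{-At}\chi(t)$ converges. Moreover, for some $L$ and all large $t$,*
$$|q(t)-q^*|\le L\sqrt{U(t)-U(\infty)}.\tag{10}$$

*(ii) There are $\epsilon,L>0$ with the following property. If $|q(0)-q^*|<\epsilon$ and $U(0)<\epsilon$, then $|q(t)-q(0)|\le L\sqrt{U(0)}$ for all $t\ge0$, and $q(t)$ converges to a configuration with $e=0$.*

*Proof:* Fix any $c^*$ and work near $X^*=\operatorname{col}(q^*,c^*)$.

*Step 1: constraints.* We construct maps $\psi_j(X)$ and continuous multipliers $\mu_j(t,X,\xi)$ such that, uniformly in $t$,
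$$\begin{gathered}-\nabla_XV-(D_XG)^\top\xi=\sum_jD\psi_j^\top\mu_j+O(r^2),\\ \mu_j=O(r),\qquad|\psi_j||\mu_j|=O(r^2).\end{gathered}\tag{11}$$
Complex-valued maps are regarded as real vector-valued maps.

The first constraint is $\bar e$. Since $e$ vanishes on the manifold $\{\bar e=0\}$, we can write $e=Z(q)\bar e$, where $Z$ is smooth and contains the rows of an identity matrix. Then
$$\nabla V=K_PD\bar e^\top Z^\top Z\bar e+O(|\bar e|^2),\qquad\text{so}\qquad|\nabla V|\asymp|\bar e|\asymp|e|.\tag{12}$$
This accounts for $\nabla_XV$ in (11).

Now fix $(i,\omega)$. Block Gaussian elimination gives
$$\Gamma_{i\omega}=W_1\begin{bmatrix}I&0\\0&s\end{bmatrix}W_2,$$
where $W_1,W_2,s$ are smooth in $q_i$, the matrices $W_1,W_2$ are invertible, and $s(q_i^*)=0$. Write $W_2c_{i\omega}=\operatorname{col}(b,a)$, so that $F_{i\omega}=W_1\operatorname{col}(b,sa)$.

If the rank is constant near $q_i^*$, then $s\equiv0$, and we add the constraint $b$. In this case
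$$|F_{i\omega}|\asymp|b|,\qquad DF_{i\omega}=W_1\operatorname{col}(Db,0)+O(|F|).$$

Otherwise, by Assumption 2, $a$ is a scalar and $s$ is a column with $|s|\asymp|\sigma_i|$. Write $s=Z'\sigma_i$ with $Z'$ smooth. We add the constraints $b$, $a$ and $\sigma_i$, listing $\sigma_i$ only once per arm. In this case
$$|F_{i\omega}|\asymp|b|+|a||\sigma_i|,\qquad DF_{i\omega}=W_1\operatorname{col}(Db,\;s\,Da+aZ'D\sigma_i)+O(|F|).$$

Substitute these derivatives into $(D_XG)^\top\xi$, using (5). The multiplier of $b$ is $O(|\xi|)$, and that of $a$ is $O(|\sigma_i||\xi|)$. The multiplier of $\sigma_i$ is a sum over frequencies of terms $O(|a||\xi|)$. The remainder and each product $|\psi_j||\mu_j|$ are $O(|F||\xi|)$. This proves (11).

*Step 2: nondegeneracy.* Put $R_j=M^{-1}D\psi_j^\top$. We check the hypothesis of Lemma 3.

The constraints have independent differentials at $X^*$. Indeed, $\bar e$ and the $\sigma_i$ depend only on $q$ and are independent by regularity. For fixed $q$, the maps $b$ and $a$ are part of a linear coordinate system for $c$.

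Suppose that $D\psi_{\mathcal I}R_{\mathcal I}\mu=0$ at $X^*$, and put $\operatorname{col}(v,\gamma)=R_{\mathcal I}\mu$. This vector lies in $\mathcal T=\ker D\psi_{\mathcal I}$, and $M\operatorname{col}(v,\gamma)=D\psi_{\mathcal I}^\top\mu$ is orthogonal to $\mathcal T$. Pairing the two vectors gives $K_D|v|^2=0$.

Every constraint is either independent of $c$ or complex-linear in a single $c_{i\omega}$, on which $A$ acts as multiplication by $\mathrm i\omega$. Hence $\operatorname{col}(0,\gamma)\in\mathcal T$ implies $\operatorname{col}(0,A\gamma)\in\mathcal T$. Pairing with this vector gives
$$0=(A\gamma)^\top(-A^{-1}\gamma)=|\gamma|^2 .$$
Thus $D\psi_{\mathcal I}^\top\mu=0$, and so $\mu=0$.

*Step 3: displacement.* Let $\mathcal B$ be a small ball given by Lemma 3, and let $\mathcal B'$ be the concentric closed ball of half the radius. Suppose that $X(t)\in\mathcal B'$ on $[t_0,t_1]$. By Lemma 1,
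$$\max_{[t_0,t_1]}r^2+\int_{t_0}^{t_1}r^2=O(\Delta(t_0)).\tag{13}$$
Define
$$Y=X+M^{-1}\operatorname{col}(p,0)=X+O(r).$$
If $\Delta(t_0)$ is small, then $Y$ stays in $\mathcal B$. Since $\frac{d}{dt}M^{-1}=O(|\xi|)$ and $C^\top\xi=O(|\xi|^2)$, equations (6) and (11) give
$$\dot Y=\sum_jR_j(Y)\mu_j+O(r^2),\qquad|\psi_j(Y)||\mu_j|=O(r^2).$$
Replacing $X$ by $Y$ in $R_j$ and $\psi_j$ costs only $O(r^2)$, because $\mu_j=O(r)$. Lemma 3 and (13) now yield
$$|X(t_1)-X(t_0)|\le L\sqrt{\Delta(t_0)}.\tag{14}$$
For the given system, $L$ and the smallness threshold depend only on $X^*$ and an upper bound for $U(0)$.

*Step 4: conclusion.* For (i), pass to a subsequence along which $c(t_k)$ converges, and take its limit as $c^*$. Then $X(t_k)\to X^*$ and $\Delta(t_k)\to0$. For large $k$, (14) prevents $X$ from reaching the boundary of $\mathcal B'$ after time $t_k$.

Thus (14) holds for all large $t_0<t_1$, which gives $X\to X^*$ and (10). By (13), $r\to0$. Therefore $\xi$ and $\Gamma\chi+d=\Gamma e^{At}c$ tend to zero.

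For (ii), take $c^*=0$. Since $|c(0)|^2\le2U(0)$ and $\Delta(0)\le U(0)$, the same argument applies from time $0$. At the limit $\nabla V=0$, so $e=0$ by (12). ∎

Call the internal models *complete* if $\Gamma_{M,i}$ maps each eigenspace of $A_{M,i}$ onto $\mathbb C^n$, and $\Gamma_{E,i}$ maps each eigenspace of $A_{E,i}$ onto $\mathbb C^m$. This is the usual design with one oscillator per channel and frequency, and it is the one simulated in [3].

**Lemma 4.** *With complete internal models, arm $i$ satisfies Assumption 2 in each of the following cases.*

*(a) $\mathcal Q_i$ is the set where $J_i$ has full rank, and $\Sigma_i=\emptyset$.*

*(b) Every eigenvalue of $A_{E,i}$ is an eigenvalue of $A_{M,i}$, $\mathcal Q_i$ is the whole joint space, and $\Sigma_i=\emptyset$.*

*(c) The arm is a planar revolute chain with $m=2$ and $n\ge2$ links of positive length, $\mathcal Q_i$ is the whole joint space, and $\Sigma_i$ is the set where all links are collinear.*

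*Proof:* If $\mathrm i\omega$ is an eigenvalue of $A_{M,i}$, then $\Gamma_{i\omega}$ is onto everywhere. For the remaining frequencies, $\Gamma_{i\omega}$ is $J_i^\top$ composed with a fixed isomorphism. This proves (a) and (b).

For (c), use the absolute link angles $\vartheta_k$. The columns of the Jacobian are $l_k\operatorname{col}(-\sin\vartheta_k,\cos\vartheta_k)$, where $l_k$ are the link lengths. So $J_iJ_i^\top$ has constant positive trace and determinant
$$\sum_{j<k}l_j^2l_k^2\sin^2(\vartheta_j-\vartheta_k).$$
The rank is therefore one on $\Sigma_i$ and two elsewhere, and the least singular value is comparable to the distance to $\Sigma_i$. ∎

**Corollary 1.** *Let the internal models be complete. Suppose that $e(q^*)=0$ and that all Jacobians have full rank at $q^*$. In the distance-based case, suppose also that the framework is infinitesimally rigid there. Then the conclusions of Theorem 1 hold at $q^*$.*

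*Proof:* Use Lemma 4(a). Near $q^*$ the map $h$ is a submersion and $Df$ has its maximal rank, so $De$ has constant rank. Let $\bar e$ be a maximal subvector with independent differentials. By the constant rank theorem, $e$ is locally a smooth function of $\bar e$. Hence $q^*$ is regular. ∎

**Corollary 2.** *Let all joints be revolute and the internal models complete, and let each arm satisfy (b) or (c) of Lemma 4. For any graph and base positions, the following hold for almost every $x^*\in\mathbb R^{mN}$, for all $K_P,K_D>0$ and all $\chi_d$.*

*(i) Every solution with $\liminf_{t\to\infty}|e|=0$ has a limit $q^*$ with $e(q^*)=0$, and satisfies the conclusions of Theorem 1(i).*

*(ii) There is $U_0>0$ such that (i) applies to every solution with $U(0)<U_0$.*

*Proof:* Let $k$ be the maximal rank of $Df$. Choose $k$ components $\bar f$ of $f$ whose differentials are independent somewhere. Since $f$ is polynomial, $\bar f$ is a submersion outside a closed null set. Preimages of null sets under $\bar f$ are therefore null.

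Apply Sard's theorem to $q\mapsto\bar f(h(q)+x_0)$ on each of the manifolds
$$\{q:\ q_i\in\Sigma_i\text{ for all }i\in\mathcal I\},\qquad\mathcal I\subset\{1,\dots,N\}.$$
For almost every $x^*$, the point $\bar f(x^*)$ is a regular value of all these maps.

At any $q^*$ with $e(q^*)=0$, this gives the independence required in Definition 1. It also shows that $D\bar f$ has rank $k$ at $h(q^*)+x_0$. Near that point $f$ is therefore a smooth function of $\bar f$, so $|e|=O(|\bar e|)$. Thus every zero of $e$ is regular. Part (i) follows from Theorem 1 and compactness of the torus.

The analytic function $V$ has finitely many critical values on the torus. Choose $U_0>0$ below all the positive ones. By Lemma 1, every limit point of $q(t)$ is critical for $V$. If $U(0)<U_0$, the value of $V$ there must be zero. ∎

**Remark 1.** For revolute arms, a nonempty set $\{e=0\}$ always contains a kinematic singularity. To see this, maximize one coordinate of $x_1$ over this compact set. If all Jacobians had full rank at the maximizer, the formation could be translated further. A result covering the whole target set must therefore allow singularities.

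## V. EXAMPLE

Consider two identical arms, each consisting of a vertical screw joint that carries two horizontal slides. Identify $\mathbb R^2$ with $\mathbb C$, and take the idealized model
$$q_i=(y,\theta)\in\mathbb C\times\mathbb R,\quad h_i=(e^{\mathrm i\theta}y,\theta),\quad H_i=\operatorname{diag}(1,1,3),\quad C_i=0.$$
The bases are at different heights. There is one distance constraint, with $x_i^*=x_{i0}$. Let $K_D=1$ and let $K_P>0$ be arbitrary. Both $A_{M,i}$ and $A_{E,i}$ act on $\mathbb C$ as multiplication by $\mathrm i$, and $\Gamma_{M,i}=\Gamma_{E,i}=\operatorname{col}(I_2,0)$. These models reject rotating horizontal loads.

For $\kappa=1+\mathrm i\delta$, define
$$J_\kappa(q_i)(v,\nu)=\big(e^{\mathrm i\theta}(v+\mathrm i\kappa y\nu),\ \nu\big).$$
The true Jacobian is the case $\kappa=1$, and it is invertible everywhere. We take zero disturbances and use $J_\kappa$ in place of the Jacobian in $\Gamma_i$. The identity (4) holds for every $\kappa$.

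Write $\chi_i=(\eta,\zeta)$, $z=e^{-\mathrm i\theta}\zeta$ and $\tau=\eta+z$. The torque phasor is $(\tau,-\mathrm i\tau,\overline{\mathrm i\kappa y}\,z)$, so Assumption 2 holds globally with $\Sigma_i=\{y=0\}$.

Every zero of $e$ is regular. If both arms have $y=0$, the end-effectors are at different heights, and $e$ has nonzero derivative in either screw angle. Otherwise one end-effector can move freely.

**Theorem 2.** *For this formation the following hold.*

*(i) With the true Jacobian, there is a solution with $e\equiv0$ and $q(t)\to q^*$ such that*
$$|q(t)-q^*|\asymp\sqrt{U(t)}\asymp t^{-1/2}\qquad(t\to\infty),$$
*and both end-effectors travel an infinite distance.*

*(ii) For every $0<\delta<1/7$, there is a solution with $e\equiv0$, $\dot q\to0$ and $\chi$ bounded, along which both end-effectors rise to infinity like a positive multiple of $\log t$.*

*Proof:* We use the center manifold theorem [14]. At an equilibrium of a smooth vector field, it provides a locally invariant manifold of any prescribed finite smoothness. This manifold is tangent to the generalized eigenspace of the eigenvalues on the imaginary axis, and it contains all nearby equilibria.

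Give both arms the same initial state. Then $e\equiv0$, and each arm obeys
$$\begin{aligned}\dot\theta&=\nu,&3\dot\nu&=-\nu+\operatorname{Re}(\mathrm i\kappa y\bar z),\\ \dot y&=v,&\dot v&=-v+\eta+z,\\ \dot\eta&=\mathrm i\eta-v,&\dot z&=\mathrm iz-v-\mathrm i\nu(z+\kappa y).\end{aligned}\tag{15}$$
The angle $\theta$ does not occur on the right, so we omit it from the state.

*(i)* Let $\kappa=1$, and put
$$w=\frac{z-\eta}2,\qquad\hat y=y+\frac{\tau-\mathrm iv}{2-\mathrm i}.$$
Then
$$\dot{\hat y}=\frac{1-2\mathrm i}5\,\nu(z+y),\qquad\dot w=\mathrm iw-\frac{\mathrm i}2\,\nu(z+y).$$
At the origin, the remaining variables have linear part $3\dot\nu=-\nu$, $\dot v=-v+\tau$, $\dot\tau=\mathrm i\tau-2v$. This is Hurwitz, by LaSalle's principle with the function $\nu^2+2|v|^2+|\tau|^2$.

Put $\varrho=|\hat y|+|w|$. On a center manifold we have $v,\tau=O(\varrho^2)$, and the invariance equation gives
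$$\nu=\operatorname{Re}(\beta\hat y\bar w)+O(\varrho^3),\qquad\beta=\frac{\mathrm i}{1-3\mathrm i}.\tag{16}$$
Consequently
$$2\nu(z+y)=\beta|w|^2\hat y+\bar\beta|\hat y|^2w+\bar\beta\,\bar{\hat y}w^2+\beta\hat y^2\bar w+O(\varrho^4).$$
Under the linear flow, these four monomials have frequencies $0,1,2,-1$. A cubic change of coordinates removes the nonresonant terms and preserves (16). Keeping the same names, we obtain
$$\dot{\hat y}=\frac{-1+7\mathrm i}{100}|w|^2\hat y+O(\varrho^4),\qquad\dot w=\mathrm iw+\frac{-1+3\mathrm i}{40}|\hat y|^2w+O(\varrho^4).$$

The quantities $\rho_1=|\hat y|^2/20$ and $\rho_2=|w|^2/50$ both have derivative $-\rho_1\rho_2+O(\varrho^5)$. In the wedge $\frac12\le\rho_1/\rho_2\le2$ near the origin, the sum $\rho_1+\rho_2$ decreases, and
$$\frac d{dt}\log\frac{\rho_1}{\rho_2}=\rho_1-\rho_2+O(\varrho^3).$$
Both sides of the wedge are thus crossed strictly outward. On a small arc in the wedge joining the two sides, the initial points that exit through each side form two disjoint, nonempty, relatively open sets. By connectedness, some solution never exits.

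Along this solution $\frac{d}{dt}(\rho_1+\rho_2)^{-1}\asymp1$. Hence $|y|\asymp|w|\asymp t^{-1/2}$ and $U\asymp1/t$. The product $\Pi=\hat y\bar w$ satisfies
$$|\Pi|\asymp t^{-1},\qquad\dot\Pi=-\mathrm i\Pi+O(t^{-2}),\qquad\nu=\operatorname{Re}(\beta\Pi)+O(t^{-3/2}).$$
It follows that $\theta$ converges with error $O(t^{-1/2})$, while $\int_t^{t+2\pi}|\nu|\asymp1/t$. Since $\nu$ is the vertical velocity of both end-effectors, their paths have infinite length.

*(ii)* Write $z=ae^{\mathrm i\varphi}$ with $a>0$, and multiply $y,v,\tau$ by $e^{-\mathrm i\varphi}$, keeping their names. By rotational symmetry, (15) becomes an autonomous system in $a$ and $Z=(\nu,y,v,\tau)$. The half-line $Z=0$ consists of equilibria.

The energy of one arm,
$$E=\tfrac12\big(3\nu^2+|v|^2+|\eta|^2+|z|^2\big),$$
equals $a^2$ on this half-line. Nearby we use $E$ as a coordinate in place of $a$. Then $\dot E=-\nu^2-|v|^2$ and, up to terms $O(|Z|^2)$,
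$$\begin{aligned}3\dot\nu&=-\nu+\sqrt E\operatorname{Re}(\mathrm i\kappa y),&\dot y&=-\mathrm iy+v,\\ \dot v&=-(1+\mathrm i)v+\tau,&\dot\tau&=-2v-\mathrm i\sqrt E\,\nu.\end{aligned}$$
The transfer function from $\nu$ to $y$ is $-\mathrm i\sqrt E/(P_1+\mathrm iP_2)$, where $P_1=s^3+s^2+s$ and $P_2=2s^2+s+2$. Up to a factor $3$, the characteristic polynomial of this real seven-dimensional system is therefore
$$P(s,E)=(3s+1)(P_1^2+P_2^2)-E(P_1+\delta P_2).\tag{17}$$

At $E_0=2/\delta>14$ we have $P=sQ(s)$, with
$$Q=3s^6+7s^5+23s^4+25s^3+36s^2+18s+14-E_0(s^2+s+1).$$
Here $Q(0)=14-E_0<0$. A root $s=\pm\mathrm i\sqrt\mu$ of $Q$ with $\mu>0$ would require
$$E_0=(7\mu-18)(\mu-1),\qquad4\mu^3-9\mu^2+7\mu-4=0.$$
The cubic is increasing and has its root in $(1,2)$, which would make $E_0$ negative. Thus $Q$ has no roots on the imaginary axis.

The simple root $s(E)$ with $s(E_0)=0$ has derivative
$$\alpha:=s'(E_0)=\frac{2\delta}{14-E_0}<0.$$
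Its eigenvector at $E_0$ has $\nu\ne0$, since $\nu=0$ would force $v=y=\tau=0$.

A center manifold at $(E_0,0)$ is therefore a graph over $\nu$ and $\varepsilon=E-E_0$. It contains the equilibria, so $Z=0$ on it when $\nu=0$. The reduced system is
$$\begin{bmatrix}\dot\nu\\\dot\varepsilon\end{bmatrix}=\nu\left(\begin{bmatrix}\alpha'&\alpha\\-\gamma&0\end{bmatrix}\begin{bmatrix}\nu\\\varepsilon\end{bmatrix}+O(\nu^2+\varepsilon^2)\right),$$
with $\alpha'\in\mathbb R$ and $\gamma\ge1$. The entry $\alpha$ appears because $\partial\dot\nu/\partial\nu$ equals $s(E)$ along the equilibria.

The matrix has determinant $\alpha\gamma<0$, so the vector field in parentheses has a saddle at the origin. Since $(0,1)$ is not an eigenvector, the stable manifold has a branch with $\nu>0$. On this branch, $\dot\nu=-\lambda\nu^2+O(\nu^3)$ for some $\lambda>0$. Hence $Z\to0$, $\nu\sim1/(\lambda t)$ and $\theta\sim\lambda^{-1}\log t$. ∎

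**Remark 2.** Part (i) shows that the exponent in (10) is optimal. In part (ii), the only ingredient of the proof of Theorem 1 that fails is the symmetry of $D_qG$, because $J_\kappa$ is not the derivative of a map. Both parts concern particular solutions, and we do not claim that they describe typical initial conditions.

**Remark 3.** With the true Jacobian, (17) gives $P(1,E)=136-3E$, so $P$ has a positive root when $E>136/3$. A motionless formation with zero error and zero residual torque can thus be unstable. Theorem 1 makes no stability assumption on the limit.

## VI. CONCLUSIONS

Under sinusoidal disturbances, the controller of [3] brings the manipulators to rest whenever the solution accumulates at a regular zero-error configuration. For planar revolute arms with complete internal models and almost every desired shape, this covers every solution that attains the formation, including those that end at kinematic singularities. The example shows that the conclusion depends on the integrability of the Jacobian, and that it can hold along paths of infinite length. Convergence at non-regular configurations and at undesired shapes is not addressed here.
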